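# Exact Mathematical Programs for Finite Horizon Decentralized POMDPs with Fewer Variables than Joint Observation Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Aras and Dutech showed that a DEC-POMDP with $n$ agents, $p$ actions and $q$ observations per agent, and horizon $T$ is solved exactly by a 0-1 mixed integer linear program (MILP) whose size grows like $(pq)^{nT}$. Later techniques based on occupancy measures reduce this to $q^{nT}$, the order of the number of joint observation sequences. We show that this can always be improved by an exponential factor. With $\kappa=\log_q(pq)$, our exact MILP has size $q^{\eta T}$ up to polynomial factors, where $\eta\le(n\kappa+1)/(\kappa+1)<n$. For three agents with two actions and two observations, the growth falls from $64^T$ and $8^T$ to $4^T$. We also prove two lower bounds. Every program that propagates its variables forward in time has exponent at least $n\kappa/(\kappa+1)$. The number of 0-1 variables of our program is optimal up to a factor $1+o(1)$ among programs of singly exponential size whose constraints do not involve the rewards.

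## 1. Introduction

A Decentralized Partially Observable Markov Decision Process (DEC-POMDP) describes a team whose members share a reward but act on private observations. This paper asks how small an exact mixed integer program for such a problem can be.

### 1.1 Context

Finite horizon DEC-POMDPs are NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), so exact programs are expected to be exponential in the horizon. What remains to be determined is the base of the exponential. Aras and Dutech (2010) built exact MILPs on the sequence form of Koller, Megiddo, and von Stengel (1994). Their main program has a variable for each terminal joint history. Later programs use occupancy measures (Kumar, Mostafa, & Zilberstein, 2016). Applied to policy trees, this idea needs variables only for joint observation sequences.

### 1.2 Motivations

It may seem that nothing more can be saved, since the usual way to evaluate even one joint policy visits every joint observation sequence. However, the past of an agent matters only through its effect on the agent's future behavior. Early in the process there are few possible pasts, and late in the process there are few possible futures. A program should therefore change its indexing part of the way through. The difficulty is that the map from pasts to futures is the policy itself, which is unknown when the program is written.

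### 1.3 Contributions

Define

$$\kappa=\log_q(pq)>1,\qquad \eta=\min_{1\le j\le n-1}\max\{j,\;n-j/\kappa\},\qquad N=\frac{q^T-1}{q-1},$$

where $j$ is an integer.

- **A smaller exact program** (Theorem 4.1). Every DEC-POMDP has an exact MILP of size $O(|S|^2T^4q^{\eta T})$ with $(1+o(1))(n-1)N\log_2p$ 0-1 variables.
- **A lower bound on size** (Theorem 5.1). Every *forward* program has $\Omega(q^{n\kappa T/(\kappa+1)})$ variables. Our program is forward. Its exponent $\eta$ exceeds $n\kappa/(\kappa+1)$ by less than $1/2$, and equals it whenever $n/(\kappa+1)$ is an integer.
- **A lower bound on 0-1 variables** (Theorem 5.2). For some dynamics, every exact program of size $2^{O(T)}$ with reward-free constraints has at least $(n-1)N\log_2p-O(T^2)$ such variables.

| $(n,p,q)$ | Aras and Dutech | Occupancy measures | This paper | Forward lower bound |
|---|---|---|---|---|
| $(2,2,2)$ | 16 | 4 | 2.83 | 2.52 |
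| $(2,3,2)$ | 36 | 4 | 3.06 | 2.72 |
| $(3,2,2)$ | 64 | 8 | **4** | **4** |
| $(6,2,2)$ | 4096 | 64 | **16** | **16** |

Table 1: **Growth rates.** Asymptotic factor by which one more period multiplies the size, for a fixed model.

### 1.4 Overview of this Article

Section 2 gives the model and reviews earlier programs. Section 3 presents the linear building blocks, and Section 4 derives the new MILP. Section 5 proves the lower bounds. Sections 6 and 7 discuss the results and conclude.

## 2. Dec-POMDP

This section fixes the notation and describes the programs we compare with.

### 2.1 Formal Definition

There are $n\ge2$ agents, a finite set of states $S$ and a horizon $T\ge2$. Agent $i$ has actions $A_i=\{0,\dots,p-1\}$ and a set $O_i$ of $q$ observations, with $p,q\ge2$. Smaller sets can be padded with duplicate actions and impossible observations. Let $A$ and $O$ be the sets of joint actions and joint observations.

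The first state has distribution $\alpha$. In period $t$, the joint action $a^t$ earns $R(s^t,a^t)$. The next state and joint observation are then $(s^{t+1},o^{t+1})$ with probability $K(s^t,a^t,s^{t+1},o^{t+1})$. Thus $K$ is the product of the transition and observation functions.

### 2.2 Policies and Programs

A **decision point** of agent $i$ in period $t$ is a sequence $u\in O_i^{t-1}$. Each agent has $N$ decision points, and a **pure policy** assigns an action to each. The **value** of a joint policy is its expected total reward. A stochastic policy can make all its random choices in advance, so its value is an average of values of pure policies. In particular, some pure joint policy is optimal.

The **size** of a program is its total number of variables, constraints and nonzero coefficients. Asymptotic statements refer to $T\to\infty$ with $n,p,q$ fixed.

### 2.3 Overview of Existing Programs and Limitations

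**Sequence form.** The program in Theorem 4.1 of Aras and Dutech (2010) has more than $(p^Tq^{T-1})^n$ variables, of which $np^Tq^{T-1}$ are 0-1. Their two-agent program has $\Theta((pq)^T)$ variables and in general $\Theta((pq)^{2T})$ nonzero coefficients. For team games, Farina, Celli, Gatti, and Sandholm (2018) and Zhang, An, and Černý (2021) leave the variables of one agent continuous. We use a restricted form of that idea.

**Occupancy measures.** Kumar et al. (2016) index variables by a state and one controller node per agent. With policy trees as controllers, this approach gives size $\Theta(q^{nT})$ for a fixed model, and $npN$ 0-1 variables. Parmentier, Cohen, Leclère, Obozinski, and Salmon (2020) give related programs for influence diagrams.

**Compression.** Equivalent histories can be clustered (Oliehoek, Whiteson, & Spaan, 2009; Dibangoye, Amato, Buffet, & Charpillet, 2016), with gains that depend on the instance. Boularias and Chaib-draa (2008) represent continuation policies by future action-observation sequences in dynamic programming. We use the same kind of index in the late periods.

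## 3. Linear Building Blocks

This section shows how linear constraints can add up quantities in groups that depend on the 0-1 variables.

### 3.1 Products and Signals

A **signal** is a variable that is forced to a value in $\{0,1\}$ once the 0-1 variables are fixed. If $\delta$ is a signal and $y\in[0,1]$, the inequalities of McCormick (1976),

$$0\le w\le\delta,\qquad 0\le y-w\le1-\delta, \tag{1}$$

have the unique solution $w=\delta y$. Products and complements of signals are signals. A Boolean circuit can therefore be imposed with constant size per gate and no new 0-1 variables, a standard fact (see Yannakakis, 1991).

### 3.2 Merging by Sorting

The next lemma expresses a sort-and-scan technique from parallel computing (Nassimi & Sahni, 1981) with linear constraints. Sorting networks were used in extended formulations by Goemans (2015). We need only the existence of explicit sorting networks on $M$ inputs with $O(M\log^2M)$ comparators (Batcher, 1968).

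**Lemma 3.1.** *Let $\Gamma\subseteq\{0,1\}^m$ be a known set. Let $g_1,\dots,g_L$ be strings of signals whose values always lie in $\Gamma$, and put $M=L+|\Gamma|$. Suppose that $y_1,\dots,y_L\ge0$ and that each sum*

$$z(g)=\sum_{e:\,g_e=g}y_e,\qquad g\in\Gamma,$$

*is at most 1. These equations can be imposed by linear constraints with uniquely determined continuous auxiliary variables. The size is $O(mM\log^2M)$ once, plus $O(M\log^2M)$ for each vector $y$ that uses these strings.*

*Proof:* Create $L$ items with keys $(g_e,0)$ and loads $y_e$. For each $g\in\Gamma$, add a *collector* with key $(g,1)$ and load 0. Sort the keys lexicographically with a sorting network. Each comparator is a circuit of size $O(m)$, and it provides a signal $\delta$ that tells whether it exchanges its inputs. This part does not depend on $y$.

Send the loads through the same network. A comparator maps $(y,y')$ to $(y+\delta y'-\delta y,\;y'+\delta y-\delta y')$, which takes two products (1).

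Let $\tilde y_k$ be the load at output $k$, and let $\phi_k$ be the last bit of its key. Impose

$$z_1=\tilde y_1,\qquad z_k=\tilde y_k+(1-\phi_{k-1})z_{k-1}.$$

The items with a given string $g$ are consecutive and end with their collector. Hence every $z_k$ lies in $[0,1]$, and $z_k=z(g)$ at the collector of $g$.

Finally, send the $z_k$ through the comparators in reverse order, with the same signals. This undoes the permutation and brings $z(g)$ to the known input position of its collector. Every product has its argument in $[0,1]$, so (1) is exact throughout. □

## 4. From Scripts to Mathematical Programming

This section derives the new program. Fix an integer $j$ that attains the minimum defining $\eta$, and put

$$\ell=n-j,\qquad r=T-\lfloor(T-1)/\kappa\rfloor,\qquad \tau=\lfloor\log_pT\rfloor .$$

Then $2\le r\le T$ and $0\le\tau\le T-1$. Agents $1,\dots,\ell$ are called **scripted**, and the other $j$ agents are called **tracked**. We write $a=(a',a'')$ and $o=(o',o'')$ for the scripted and tracked components.

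### 4.1 Policy Constraints

The decisions of agent 1 in the last $\tau$ periods are **free**. All other decision points are **coded**. Their number is $N_c\le(n-1+q^{-\tau})N$.

Split the coded points into $\lceil N_c/T\rceil$ blocks of at most $T$ points. A block of $k$ points receives $\lceil k\log_2p\rceil$ 0-1 variables, read as a binary integer. The last $k$ digits of this integer in base $p$ are the actions of the block. Every assignment of actions arises in this way. This is a logarithmic encoding in the spirit of Vielma and Nemhauser (2011). Repeated division by $p$ gives a circuit of size $O(T^2)$ per block that produces a signal for each coded point and action.

The program has no other 0-1 variables. Their number is at most

$$N_c\log_2p+\lceil N_c/T\rceil=(1+o(1))(n-1)N\log_2p. \tag{2}$$

The free decisions are written in sequence form. For $T-\tau\le t\le T$, there is a weight $x(u,c)\ge0$ for each $u\in O_1^{t-1}$ and each sequence $c\in A_1^{t-T+\tau}$ of free actions. We impose

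$$x(u,\varnothing)=1\quad(t=T-\tau),\qquad\sum_{a\in A_1}x(u.o,\,c.a)=x(u,c)\quad(t<T,\ o\in O_1). \tag{3}$$

A solution defines stochastic choices with probabilities $x(u.o,c.a)/x(u,c)$, taken arbitrarily when the denominator is zero. The weight $x(u,c)$ is then the product of the probabilities of the actions in $c$. Thus the 0-1 variables and $x$ together define a joint policy, and every pure joint policy is represented.

### 4.2 Slots and Tails

A **slot** is a tuple $e=(u_1,\dots,u_\ell,c)$ with $u_i\in O_i^{T-1}$ and $c\in A_1^\tau$. Its weight is $x(e)=x(u_1,c)$. There are $L=p^\tau q^{\ell(T-1)}\le Tq^{\ell(T-1)}$ slots.

Each slot carries a **script**

$$a'_1(e).o'_2(e).a'_2(e)\cdots o'_T(e).a'_T(e),$$

which is a terminal joint history of the scripted agents. Its observations are $u_1,\dots,u_\ell$, and its free actions are $c$. Its other actions are those coded at the prefixes of the $u_i$. The observations of a script are thus constants, while its actions are given by signals.

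The **tail** of $e$ in period $t$, written $\mathrm{tail}_t(e)$, is the part of the script that starts with $a'_t(e)$. Let $\Gamma_t$ be the set of all sequences of this form, so that $|\Gamma_t|=p^\ell(pq)^{\ell(T-t)}$.

The set $\Lambda_t$ of **labels** of period $t$ consists of the slots if $t<r$, and of the elements of $\Gamma_t$ if $t\ge r$. A label $\lambda$ has a current action $a'_t(\lambda)$. For $t<T$, it also has a next observation $o'_{t+1}(\lambda)$ and a successor $\lambda^+$. A slot is its own successor. The successor of a tail is obtained by deleting its first action and first observation.

### 4.3 The Program

The tracked agents are indexed in period $t$ by their joint observation sequence $v$ of length $t-1$. Let $\pi''(v)$ be their coded joint action. Let $\chi_t(v,\lambda,a)$ indicate that $a=(a'_t(\lambda),\pi''(v))$. This is a conjunction of at most $n$ signals and constants.

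The program is shown in Table 2. It has variables $y_t(s,v,\lambda)$ for slots when $t\le r$ and for tails when $t\ge r$.

---

$$\text{Maximize}\quad\sum_{t=1}^Tq^{-\ell(T-t)}\sum_{s,v,a}\ \sum_{\lambda\in\Lambda_t}R(s,a)\,w_t(s,v,\lambda,a) \tag{4}$$

subject to (3), the circuits that define the signals, and

$$y_1(s,\varnothing,e)=\alpha(s)\,x(e), \tag{5}$$

$$w_t(s,v,\lambda,a)=\chi_t(v,\lambda,a)\,y_t(s,v,\lambda),\qquad\lambda\in\Lambda_t, \tag{6}$$

$$y_{t+1}(s',v.o'',\lambda')=\sum_{\lambda\in\Lambda_t:\,\lambda^+=\lambda'}\ \sum_{s,a}K\big(s,a,s',(o'_{t+1}(\lambda),o'')\big)\,w_t(s,v,\lambda,a),\qquad t<T, \tag{7}$$

$$y_r(s,v,g)=\sum_{e:\,\mathrm{tail}_r(e)=g}y_r(s,v,e),\qquad g\in\Gamma_r. \tag{8}$$

---

Table 2: **MILP-Script.** Equation (6) is imposed by (1), and (8) by Lemma 3.1. In (7), $\lambda'$ is a slot if $t<r$ and belongs to $\Gamma_{t+1}$ otherwise.

**Example** Let $n=3$ and $p=q=2$, so that one agent is scripted and $r\approx T/2$. Ignoring polynomial factors, there are $2^T4^t\le4^T$ pairs $(v,\lambda)$ in a period $t<r$. In each later period there are $4^{T-t}4^t=4^T$ pairs.

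To analyze the program, fix the 0-1 variables and a solution $x$ of (3). Let $\pi$ be the resulting joint policy. Let $\bar y_t$ and $\bar w_t$ be the numbers obtained from equations (5)–(7) when slots are used as labels in *all* periods.

**Lemma 4.1.** *Fix $t$ and a sequence $\omega$ of observations of the scripted agents for periods $t+1,\dots,T$. Let $E(\omega)$ be the set of slots whose observations end with $\omega$. Then*

$$\sum_{e\in E(\omega)}\sum_v\bar w_t(s,v,e,a)=\Pr\nolimits_\pi(s^t=s,\ a^t=a).$$

*Proof:* Unrolling the recursion gives $\bar w_t(s,v,e,a)=x(e)\,\chi_t(v,e,a)\,\Phi$, where

$$\Phi=\sum_{s^1,\dots,s^{t-1}}\alpha(s^1)\prod_{k<t}K(s^k,a^k,s^{k+1},o^{k+1}),\qquad s^t=s.$$

Here the actions and observations are read from the script of $e$, from $v$, and from $\pi''$ at the prefixes of $v$.

A coded action depends only on observations already received. Hence $\chi_t\Phi$ depends on $e$ only through its observations and free actions up to period $t$. Fix these, together with $\omega$, and sum over the later free actions. By (3), the weights $x(e)$ add up to the product of the probabilities of the free actions up to period $t$. This product is 1 if there are none.

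Multiplying by $\chi_t\Phi$ gives the probability under $\pi$ that these observations and free actions occur, together with $v$, $s^t=s$ and $a^t=a$. These events partition the event $\{s^t=s,\ a^t=a\}$. □

**Lemma 4.2.** *The fixed variables extend to exactly one feasible solution of* **MILP-Script**. *Its objective value is the value of $\pi$.*

*Proof:* We have $\sum_a\bar w_t=\bar y_t$. Summing Lemma 4.1 over $s$ and $a$ therefore gives

$$\sum_{s,v}\sum_{e\in E(\omega)}\bar y_t(s,v,e)=1.$$

Slots with the same tail have the same $\omega$. So every $\bar y_t(s,v,e)$ lies in $[0,1]$, and so does every sum of these numbers over slots with a common tail in period $t$.

We now go through the constraints in order. Constraints (5)–(7) force $y_t=\bar y_t$ on slots for $t\le r$, and $w_t=\bar w_t$ for $t<r$. Lemma 3.1 then applies and forces, for $t=r$,

$$y_t(s,v,g)=\sum_{e:\,\mathrm{tail}_t(e)=g}\bar y_t(s,v,e). \tag{9}$$

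Suppose that (9) holds in some period $t\ge r$. Its value is in $[0,1]$, so (1) imposes (6) exactly. Since $\mathrm{tail}_t(e)$ determines $a'_t(e)$, the variables $w_t$ are the corresponding sums of the $\bar w_t$. If $t<T$, the tail also determines $o'_{t+1}(e)$ and $\mathrm{tail}_{t+1}(e)$. Hence (7) gives (9) in period $t+1$.

All variables are thus determined, and all constraints hold. In period $t$ there are $q^{\ell(T-t)}$ sequences $\omega$. By Lemma 4.1, the term of index $t$ in (4) is the expected reward of that period. □

**Lemma 4.3.** **MILP-Script** *has size $O(|S|^2T^4q^{\eta T})$, with a hidden factor that is polynomial in $|A||O|$.*

*Proof:* All hidden factors below are polynomial in $|A||O|=(pq)^n$. Put $W=q^{\eta(T-1)}$. Since $r-1\le(T-1)(1-1/\kappa)+1$,

$$q^{\ell(T-1)}q^{j(r-1)}\le q^jq^{(n-j/\kappa)(T-1)}=O(W). \tag{10}$$

So each period $t\le r$ has $O(TW)$ pairs $(v,e)$.

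For $t\ge r$, the number of pairs $(v,g)$ is $p^\ell q^{\kappa\ell(T-t)+j(t-1)}$. The exponent is affine in $t$, so the maximum is at $t=r$ or $t=T$. At $t=r$, the inequality $\kappa(T-r)\le T-1$ gives $|\Gamma_r|\le p^\ell q^{\ell(T-1)}$, and (10) bounds the count by $O(W)$. At $t=T$, the count is $p^\ell q^{j(T-1)}=O(W)$.

Each pair contributes $O(|S|^2)$ to (4)–(7) and to the circuits for $\chi_t$. Over all periods this gives $O(|S|^2T^2W)$.

For (8), apply Lemma 3.1 with $M=O(Tq^{\ell(T-1)})$, $m=O(T)$ and $|S|q^{j(r-1)}$ vectors. By (10), the size is $O(T^4W+|S|T^3W)$. The decoding circuits and (3) have size $O(TN)$, which is $O(TW)$ because $\eta\ge1$. □

### 4.4 Summary

The three lemmas yield the main result.

**Theorem 4.1.** *Every optimal solution of* **MILP-Script** *defines an optimal joint policy. Choosing any action of positive probability at each free decision gives a pure optimal joint policy. The program has size $O(|S|^2T^4q^{\eta T})$ and $(1+o(1))(n-1)N\log_2p$ 0-1 variables. Moreover,*

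$$\frac{n\kappa}{\kappa+1}\le\eta\le\frac{n\kappa+1}{\kappa+1}<n,$$

*with equality on the left when $n/(\kappa+1)$ is an integer. For two agents, $\eta=2-1/\kappa$.*

*Proof:* By Lemma 4.2, each feasible solution has the value of the policy it defines, and every pure joint policy occurs. So optimal solutions define optimal policies. The value of such a policy is an average, with positive weights, of the values of the pure selections in the statement. All of these are therefore optimal. The two counts are Lemma 4.3 and (2).

The functions $j$ and $n-j/\kappa$ cross at $j=n\kappa/(\kappa+1)$. This gives the lower bound on $\eta$ and the case of equality. For the upper bound, take $j=\lfloor(n\kappa+1)/(\kappa+1)\rfloor$, which lies between 1 and $n-1$. Then $j>(n-1)\kappa/(\kappa+1)$, so $n-j/\kappa<(n\kappa+1)/(\kappa+1)$. For $n=2$, the only choice is $j=1$. □

Note that $2-1/\kappa<\kappa$. For a fixed two-agent model, the entire size of our program is thus exponentially smaller than the number of variables in the two-agent program of Aras and Dutech.

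## 5. Lower Bounds for Mathematical Programs

This section shows how little can be saved within two classes of programs. Both classes contain **MILP-Script**.

### 5.1 Size of Forward Programs

In this subsection, the kernel $K_t$ and the reward $R_t$ may depend on the period. Section 4 applies to such data without change. The *past* of period $t$ is $(\alpha,K_1,\dots,K_{t-1})$. Its *future* is $(K_t,\dots,K_{T-1},R_t,\dots,R_T)$.

Consider a rule that assigns to the data a 0-1 MILP on a fixed set of variables. We call it a **forward program** if, for each pure joint policy $\pi$ and each period $t$, there is a list $y$ of its variables, independent of the data, with two properties.

1. When the policy variables are set to represent $\pi$, the values of $y$ are determined by the past of $t$.
2. When the rewards before $t$ are zero, the value of $\pi$ is the optimum of a subprogram in which $y$ is held at these values. Apart from these values, the subprogram depends only on $\pi$ and the future of $t$.

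The dependence of $y$ on the past may be arbitrary. The occupancy program is forward, with $y$ the occupancy measure of period $t$. So is **MILP-Script**, with $y$ the list of variables $y_t(s,v,\lambda)$ for $\lambda\in\Lambda_t$. The following proof adapts the rank method for stochastic automata and algebraic branching programs (Carlyle & Paz, 1971; Nisan, 1991).

**Theorem 5.1.** *Every forward program for problems with two states has at least $q^{n\lfloor\kappa(T-1)/(\kappa+1)\rfloor}-1$ variables.*

*Proof:* Let $t=1+\lfloor\kappa(T-1)/(\kappa+1)\rfloor$. Then $t<T$ and $(pq)^{T-t}=q^{\kappa(T-t)}\ge q^{t-1}$. We can therefore assign to the decision points $u_i\in O_i^{t-1}$ pairwise distinct sequences

$$g_i(u_i)=a^t.o^{t+1}\cdots a^{T-1}.o^T.$$

Define $\pi$ as follows. Agent $i$ plays 0 before period $t$. Having observed $u_i$, it plays the actions of $g_i(u_i)$ in periods $t,\dots,T-1$. In period $T$, it plays 1 if its observations after period $t$ were those of $g_i(u_i)$, and 0 otherwise.

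Call the states *live* and *dead*. For $\theta=(\theta_2,\dots,\theta_t)$ in the product of simplices $\Theta=\Delta(O)^{t-1}$, consider the following past. The state stays live, and the joint observation of period $k$ is drawn independently from $\theta_k$. Let $y(\theta)\in\mathbb R^D$ be the resulting values of the list $y$.

For each $u=(u_1,\dots,u_n)$, consider the following future. Agent $i$ receives the observations of $g_i(u_i)$ with certainty. The state becomes dead for good if some agent $i$ departs from the actions of $g_i(u_i)$. The only reward is 1, paid in period $T$ if the state is live and all agents play 1.

Under $\pi$, this reward is paid exactly when the joint observation sequence up to period $t$ is $u$. The value of $\pi$ is thus

$$m_u(\theta)=\prod_{k=2}^t\theta_k(u^k),$$

where $u^k$ is the joint observation of $u$ in period $k$. Evaluation at point masses shows that these $q^{n(t-1)}$ polynomials are linearly independent on $\Theta$.

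Whenever it is finite, the optimum of the subprogram for $u$ equals one of finitely many affine functions of $y$. To see this, fix its 0-1 variables and take a basic optimal solution of the dual linear program. Hence $\Theta$ splits into finitely many classes, on each of which every $m_u(\theta)$ is a fixed affine function of $y(\theta)$.

Suppose that $D+1<q^{n(t-1)}$. On each class, some nontrivial linear combination of the $m_u$ then vanishes. Such a combination is a polynomial that is not identically zero on $\Theta$, so its zero set has measure zero in $\Theta$. Finitely many such sets cannot cover $\Theta$, a contradiction. □

### 5.2 Number of 0-1 Variables

We return to stationary data and fix $S$, $\alpha$ and $K$. A 0-1 MILP has **reward-free constraints** if its objective is $\sum_{s,a}R(s,a)\mu(s,a)$, where $\mu$ is an affine function of the variables, and neither $\mu$ nor the constraints depend on $R$. It is **exact** if its optimum is the optimal value for every $R$. The main program of Aras and Dutech is also of this kind.

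General bounds on integer variables in such formulations were given by Cevallos, Weltge, and Zenklusen (2018). To obtain the leading constant, we use two other known results.

The first is Theorem 1 of Kaibel and Weltge (2015). Let $\mathrm{COR}(k)=\mathrm{conv}\{\xi\xi^\top:\xi\in\{0,1\}^k\}$. Every polyhedron that has $\mathrm{COR}(k)$ as an affine image has at least $1.5^k$ facets.

The second is a multivalued form of Pajor's (1985) lemma (see also Haussler & Long, 1995), whose short proof we include. Let $X\subseteq\{0,\dots,p-1\}^V$, $J\subseteq V$ and $\beta\in\{1,\dots,p-1\}^J$. We say that $X$ **shatters** $(J,\beta)$ if the vectors $(\mathbf 1[\pi(u)\ge\beta_u])_{u\in J}$, for $\pi\in X$, take every value in $\{0,1\}^J$.

**Lemma 5.1.** *The set $X$ shatters at least $|X|$ pairs.*

*Proof:* We use induction on $|V|$, the case $V=\varnothing$ being clear. Split $X$ according to the value of one coordinate, and apply the hypothesis to each part on the other coordinates. Suppose that a pair is shattered by exactly $k\ge1$ parts, with values $c_1<\dots<c_k$. Then $X$ shatters this pair, as well as its $k-1$ extensions by that coordinate with thresholds $c_2,\dots,c_k$. Summing over the pairs proves the claim. □

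**Theorem 5.2.** *There are dynamics with at most $2(pq)^{n(T-1)}$ states for which the following holds. Every exact program with reward-free constraints, $f$ inequalities and $b$ 0-1 variables satisfies*

$$b\ge(n-1)N\log_2p-(n-1)\log_{1.5}(f)\log_2(pN)-\log_2n .$$

*Proof:* Let the joint observations be uniform and independent, and let the state record all past joint actions and observations. For a pure joint policy $\pi$, let $\mu^\pi(s,a)$ be the probability that the pair $(s,a)$ occurs. For a state of period $t$, it is either 0 or $q^{-n(t-1)}$. Each $\mu^\pi$ is thus a vertex of one fixed box, and hence a vertex of $P=\mathrm{conv}\{\mu^\pi\}$.

By exactness, $\mu$ maps every feasible solution into $P$. Choosing $R$ to expose a vertex shows that each $\mu^\pi$ is the image of a feasible solution. There are $p^{nN}$ pure joint policies. So some assignment of the 0-1 variables leaves a polyhedron $Q$ such that $\mu(Q)\subseteq P$ and $\mu^\pi\in\mu(Q)$ for all $\pi$ in a set $X$ of size at least $p^{nN}2^{-b}$.

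Suppose that $X$ shatters a pair containing $k\ge1$ decision points of one agent and $k$ of another. Let $\xi,\zeta\in\{0,1\}^k$ be the corresponding threshold bits. Each of $\xi_h$, $\zeta_{h'}$ and $\xi_h\zeta_{h'}$ is a linear function of $\mu^\pi$. Indeed, fix a complete joint observation sequence that extends the decision points concerned. Then sum $q^{n(T-1)}\mu^\pi(s,a)$ over the pairs of period $T$ with these observations whose actions meet the thresholds.

The linear function $\sum_h(\xi_h+\zeta_h-2\xi_h\zeta_h)$ is nonnegative on $P$, and it vanishes at $\mu^\pi$ exactly when $\xi=\zeta$. Add to $Q$ the equation that it vanishes, and map the result to the coordinates $\xi_h\zeta_{h'}$. The image is contained in $\mathrm{COR}(k)$. By shattering, it contains every vertex of $\mathrm{COR}(k)$. Hence $f\ge1.5^k$.

Put $d=\lfloor\log_{1.5}f\rfloor$. In every shattered pair, at most one agent has more than $d$ decision points. One agent has $p^N$ pairs in all, of which at most $(1+(p-1)N)^d\le(pN)^d$ have at most $d$ points. Lemma 5.1 now gives

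$$p^{nN}2^{-b}\le n\,p^N(pN)^{(n-1)d}.$$

Taking logarithms completes the proof. □

The count (2) is therefore optimal up to a factor $1+o(1)$ in this class, even if $2^{o(N/T)}$ inequalities are allowed.

## 6. Discussion

**Q1: Does the saving require special structure?**

No. It holds for all transition, observation and reward functions. The size does contain a factor $|S|^2$ that sequence-form programs lack, so the comparison concerns a fixed model and a growing horizon.

**Q2: Is the program faster to solve in practice?**

We have run no experiments and make no such claim. The sorting network is costly at short horizons, and we prove nothing about the strength of the linear relaxation.

**Q3: Is the exponent the best possible?**

Among forward programs, it is optimal when $n/(\kappa+1)$ is an integer, for example when $p=q$ and 3 divides $n$. Otherwise a gap of at most $1/(\kappa+1)$ remains. Theorem 5.1 says nothing about programs that are not forward. In view of the announced refutation of the exponential time hypothesis (OpenAI, 2026), we do not conjecture that it extends to them.

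## 7. Conclusion

An exact MILP for a DEC-POMDP does not need a variable for each joint observation sequence. Indexing some agents by their remaining behavior lowers the size exponent from $n$ to at most $(n\kappa+1)/(\kappa+1)$. The change of index is carried out by a sorting network and needs no additional 0-1 variables. The most immediate open case is that of two agents, where the best exponent of a forward program lies between $2\kappa/(\kappa+1)$ and $2-1/\kappa$.
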